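\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\II}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hf}{\tfrac12}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[$L_p$ non-exchangeability and concordance]{Relation between $L_p$ non-exchangeability of copulas and Spearman's footrule, Blomqvist's beta and Spearman's rho}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The range of the non-exchangeability of a bivariate copula with a prescribed value of a classical measure of concordance is known for the supremum norm. We determine this range for the $L_p$ norm, for every $1\le p<\infty$, in the cases of Spearman's footrule and Blomqvist's beta. The known bounds for these two measures are the limits of ours as $p\to\infty$. The bound for the footrule has a closed form. The bound for beta is the maximum of an explicit function of at most two real variables, which we evaluate for $p=1$. For Spearman's rho we find the range when $p=1$, and for all $p$ when $\rho\le-\frac{13}{16}$. For Gini's gamma we find it when $p>2$ and $\gamma$ is close to $1$.
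\end{abstract}

\keywords{Copula; non-exchangeability; $L_p$ distance; measures of concordance; diagonal section; shuffle of $M$}
\subjclass[2020]{Primary: 62H05; Secondary: 60E15, 62H20}

\maketitle

\section{Introduction}

A bivariate copula is a distribution function on the unit square with uniform margins. It describes how two continuous random variables depend on each other (see \cite{DuSe,Nels}). Two of its features matter when it is chosen as a model. One is the strength of the association, usually summarized by a measure of concordance. The other is the extent to which the variables fail to be exchangeable. The two cannot be prescribed independently, and this paper concerns the constraints between them.

We write $\II=[0,1]$, $x_+=\max\{x,0\}$, and $\lambda$ for Lebesgue measure. The Fr\'echet--Hoeffding bounds are $W(u,v)=(u+v-1)_+$ and $M(u,v)=\min\{u,v\}$, and $C^t(u,v)=C(v,u)$. Durante, Klement, Sempi and \'Ubeda-Flores \cite{DKSU} introduced the measures of asymmetry
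\[
\mu_p(C)=\|C-C^t\|_{L_p(\II^2)},\qquad 1\le p\le\infty ;
\]
see also \cite{Pap}. Finite exponents occur in practice: an empirical version of $\mu_2^2$ is one of the test statistics for exchangeability in \cite{GNQ}.

The case $p=\infty$ is well understood. The largest value of $\mu_\infty$ is $\frac13$ \cite{KlMe,N}. Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} \cite{KKMO} found all pairs $(\kappa(C),\mu_\infty(C))$ when $\kappa$ is Spearman's rho $\rho$, Kendall's tau $\tau$, Spearman's footrule $\phi$, Gini's gamma $\gamma$ or Blomqvist's beta $\beta$. Their paper is the starting point of the present one. Later, the largest $\mu_\infty$ for a given diagonal section was found in \cite{KMS}, and $\mu_\infty$ was compared with radial asymmetry in \cite{KKMO2}. Rockel \cite{Ro} solved a related linear problem, namely how much Blest's coefficient can change under transposition. We know of no counterpart of the results of \cite{KKMO} for a finite $p$.

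The method of \cite{KKMO} rests on the fact that $\mu_\infty(C)$ is read off at a single point, which places $C$ between two explicit copulas. For finite $p$ there is no such point. We work instead with the level sets of the function $u-C(u,u)$, and obtain the exact range of $\mu_p$
\begin{itemize}
\item given $\phi$, for all $1\le p<\infty$ and all values of $\phi$ (Theorem \ref{th:phi});
\item given $\beta$, for all $1\le p<\infty$ and all values of $\beta$, in terms of a maximum over at most two real parameters (Theorem \ref{th:beta});
\item given $\rho$, for $p=1$ and all values of $\rho$ (Theorem \ref{th:rho}), and for all $1\le p<\infty$ if $\rho\le-\frac{13}{16}$ (Theorem \ref{th:rhop}).
\end{itemize}
The first two results contain the corresponding bounds of \cite{KKMO} as limiting cases. For $\tau$ and $\gamma$ we obtain only an inequality for $p>2$, which is sharp for $\gamma$ near $1$.

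Sections 2 and 3 collect facts on copulas with a given diagonal and on measures of concordance. Section 4 develops the level set estimates. Sections 5, 6 and 7 treat $\rho$, $\phi$ and $\beta$, and Section 8 discusses $\tau$, $\gamma$ and the cases left open. Throughout, $1\le p<\infty$.

\section{Maximally asymmetric copulas with a given diagonal}

We call an interval $[u,v]\subseteq\II$ a \emph{window} and denote its length by $g=v-u$. For a function $f$ of the window we put
\[
\av{f}=2\iint_{0<u<v<1}f(u,v)\,du\,dv .
\]
If $(X,Y)$ has distribution function $C$, let
\[
A=u-C(u,v)=P(X\le u,\ Y>v),\qquad B=u-C(v,u)=P(Y\le u,\ X>v).
\]
Then $\mu_p(C)^p=\av{|A-B|^p}$. The \emph{gap} of $C$ is the function $h(u)=u-C(u,u)$. It belongs to the set $\cG$ of nonnegative $1$-Lipschitz functions on $\II$ that vanish at $0$ and $1$. In particular, $h(u)\le\min\{u,1-u\}$.

For $h\in\cG$ define three functions of the window: $h_*=\min_{[u,v]}h$,
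\[
h^*=\begin{cases}
\max_{[u,1/2]}h+\max_{[1/2,v]}h-h(\hf); & \text{if } u<\hf<v,\\
\max_{[u,v]}h; & \text{otherwise,}
\end{cases}
\]
and
\[
D_h=h_*-(h^*-g)_+ .
\]
We have
\begin{equation}\label{eq:osc}
\max\nolimits_{[u,v]}h\le h^*\le h_*+g ,
\end{equation}
so that $D_h\ge0$. Only the second inequality for $u<\hf<v$ needs a comment. If the minimum is attained in $[u,\hf]$, say, add $\max_{[u,1/2]}h-h_*\le\hf-u$ and $\max_{[1/2,v]}h-h(\hf)\le v-\hf$. The first inequality is an equality if $h$ is unimodal, that is, first nondecreasing and then nonincreasing.

The next lemma is essentially known. The bound $h_*$ comes from the Bertino copula \cite{FrNe}. The opposite bound, and the gluing of two bounds along the diagonal, go back to \cite{NQRU} and, in sharp form, to \cite{KMS}. We prove the version that we need.

\begin{lemma}\label{lem:diag}
{\rm(a)} If $C$ has gap $h$, then $A$ and $B$ lie between $(h^*-g)_+$ and $h_*$. Hence $\mu_p(C)^p\le\av{D_h^p}$.

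{\rm(b)} Let $h\in\cG$ be piecewise linear with slopes $0,\pm1$, and unimodal on each of $[0,\hf]$ and $[\hf,1]$. Then some shuffle of $M$ has gap $h$ and satisfies $A=(h^*-g)_+$ and $B=h_*$. For this shuffle $\mu_p^p=\av{D_h^p}$.
\end{lemma}

\begin{proof}
{\bf(a):} For $w\in[u,v]$ we have $h(w)=P(X\le w<Y)$, so $A\le h(w)\le A+g$. If $u<\hf<v$, the $C$-volume of $[u,\hf]\times[\hf,v]$ is nonnegative, which gives
\[
A(u,v)\ge A(u,\hf)+A(\hf,v)-h(\hf)\ge h^*-g .
\]
The same argument applies to $B$.

{\bf(b):} Let $E_\pm$ be the set where $h'=\pm1$. For every $r$ and every component $(x,y)$ of $\{h>r\}$ put $f(y)=x$. Up to finitely many points, this maps $E_-$ onto $E_+$ with slope $-1$. Let
\[
\alpha(x)=\lambda([0,x]\setminus E_-),\qquad \omega(x)=\lambda([0,x]\setminus E_+),
\]
and define $f:\II\setminus E_-\to\II\setminus E_+$ by $\omega(f(x))=\alpha(x)$. On this set $f(x)\ge x$, because $\alpha-\omega=h\ge0$. If $X$ is uniform, the copula of $(X,f(X))$ is a shuffle of $M$. For this copula, $B$ is the measure of the set of levels $r>0$ with $[u,v]\subseteq\{h>r\}$, so $B=h_*$. Moreover,
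\[
A=(\alpha(u)-\omega(v))_+=\bigl(h(u)+\lambda(E_+\cap[u,v])-g\bigr)_+=(h^*-g)_+ ,
\]
where the last step uses unimodality on each half.
\end{proof}

The basic examples are the \emph{trapezoids}
\[
T_{\theta,L}(u)=\min\{u,L-u,\theta\}_+,\qquad 0\le2\theta\le L\le1 .
\]
The corresponding shuffle $S_{\theta,L}$ is supported on $v=u+\theta$ for $u\le L-\theta$, on $v=L-u$ for $L-\theta\le u\le L$, and on $v=u$ for $u\ge L$. The shuffles $S_{\theta,1}$ also appear as extremal copulas for Blest's coefficient in \cite{Ro}.

\section{Measures of concordance in terms of the gap}

The concordance function $\cQ(C_1,C_2)=4\int C_2\,dC_1-1$ is symmetric and nondecreasing in each argument \cite[Corollary 5.1.2]{Nels}. In terms of it,
\begin{gather*}
\tau(C)=\cQ(C,C),\qquad \gamma(C)=\cQ(C,M)+\cQ(C,W),\\
\phi(C)=\hf(3\cQ(C,M)-1).
\end{gather*}
Furthermore, $\rho(C)=12\iint C-3$ and $\beta(C)=4C(\hf,\hf)-1$. If $C$ has gap $h$, then $\cQ(C,M)=1-4\int_0^1h$ and
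\begin{equation}\label{eq:kappa}
\rho(C)=1-6\av{A+B},\qquad \phi(C)=1-6\int_0^1h,\qquad \beta(C)=1-4h(\hf).
\end{equation}
For these three measures and for $\gamma$ it suffices to find the largest value of $\mu_p$.

\begin{lemma}\label{lem:fill}
Let $\kappa\in\{\rho,\phi,\gamma,\beta\}$ and let $C$ be a copula. Every number in $[0,\mu_p(C)]$ equals $\mu_p(C')$ for some copula $C'$ with $\kappa(C')=\kappa(C)$.
\end{lemma}

\begin{proof}
These measures are affine and invariant under transposition. For $s\in\II$ the copula $C'=sC+(1-s)C^t$ has $\mu_p(C')=|2s-1|\mu_p(C)$.
\end{proof}

\section{Asymmetry estimated by the level sets of the gap}

For $h\in\cG$ let
\[
\theta=\max h,\qquad \ell(r)=\lambda\{h>r\},\qquad L(r)=\ell(r)+2r\quad(0<r<\theta).
\]
If $0<s<s'<\theta$, the open set $\{s<h<s'\}$ has a component of length at least $s'-s$ on each side of a maximum point of $h$. Hence $L$ is nonincreasing. Also $2\theta\le L\le1$.

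We call any pair $(\theta,L)$ with $0\le\theta\le\hf$ and a nonincreasing $L:(0,\theta)\to[2\theta,1]$ a \emph{profile}. Its \emph{area} is $\int_0^\theta(L(r)-2r)\,dr$. The profile of $h$ has area $\int_0^1h$, and the profile of $T_{\theta,L}$ is $(\theta,L)$ with $L$ constant. For $0\le t<\theta$ define
\[
H_t(\theta,L)=\int_t^\theta\bigl(L(s)-s-t-\theta\bigr)_+^2\,ds
+2\iint_{t<s<s'<\theta}\bigl(L(s)-L(s')-t\bigr)_+\,ds\,ds',
\]
and let $H_t=0$ for $t\ge\theta$. Let $\sigma_1$ be the unit mass at $0$, and let $d\sigma_p=p(p-1)t^{p-2}dt$ on $(0,\infty)$ for $p>1$. Then $x^p=\int(x-t)_+\,d\sigma_p(t)$ for $x\ge0$. We put
\[
F_p(\theta,L)=\int H_t(\theta,L)\,d\sigma_p(t).
\]

\begin{proposition}\label{prop:count}
If $h\in\cG$ has profile $(\theta,L)$, then $\av{(D_h-t)_+}\le H_t(\theta,L)$ for all $t\ge0$. Hence $\av{D_h^p}\le F_p(\theta,L)$. Equality holds for trapezoids.
\end{proposition}

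\begin{proof}
By \eqref{eq:osc}, $(D_h-t)_+$ is at most the measure of the set of $s\in(t,\theta)$ such that
\begin{equation}\label{eq:band}
[u,u+g]\subseteq\{s<h<s'\},\qquad\text{where } s'=s+g-t .
\end{equation}
Equality holds if $h$ is unimodal. Fix $s$ and $g>t$, and let $n$ be the measure of the set of $u$ satisfying \eqref{eq:band}.

If $s'>\theta$, then $n\le(\ell(s)-g)_+$. The integral of this bound over $g>\theta+t-s$ is $\hf(L(s)-s-t-\theta)_+^2$.

If $s'<\theta$, let $l_j$ be the lengths of the components of $\{s<h<s'\}$. Then $n=\sum(l_j-g)_+$ and $\sum l_j\le\ell(s)-\ell(s')$. Suppose that $n>0$. One component then contributes $l_j-g$. Another one has length $l_k\ge s'-s$, and it contributes at most $l_k-(s'-s)$ because $g\ge s'-s$. Therefore
\[
n\le\bigl(\ell(s)-\ell(s')-g-(s'-s)\bigr)_+=\bigl(L(s)-L(s')-t\bigr)_+ .
\]
Integration over $g$ and $s$ proves the inequality. For a trapezoid both bounds on $n$ are equalities.
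\end{proof}

\begin{proposition}\label{prop:eval}
{\rm(a)} If $L\ge3\theta$ on $(0,\theta)$, then
\begin{equation}\label{eq:local}
F_p(\theta,L)\le\int_0^\theta\Bigl(pr^{p-1}(L(r)-3r)^2-\frac{4r^{p+1}}{p+1}\Bigr)dr ,
\end{equation}
with equality if $L$ is constant.

{\rm(b)} If $\frac13\le\theta\le\hf$, then
\[
F_p(\theta,1)=\frac{2}{(p+1)(p+2)}\Bigl(8\Bigl(\frac{1-\theta}2\Bigr)^{p+2}-(1-2\theta)^{p+2}\Bigr).
\]
\end{proposition}

\begin{proof}
{\bf(a):} The first positive part in $H_t$ can be dropped. The second one is at most $L(s)-L(s')$, with equality for constant $L$. So
\begin{align*}
H_t&\le\int_t^\theta\bigl((L(s)-s-t-\theta)^2+2L(s)(\theta+t-2s)\bigr)ds\\
&=\int_t^\theta\bigl((L(s)-3s)^2-2(\theta-s)^2\bigr)ds .
\end{align*}
Now integrate with respect to $\sigma_p$. Here $\sigma_p([0,s))=ps^{p-1}$, and the functions $2ps^{p-1}(\theta-s)^2$ and $4s^{p+1}/(p+1)$ have the same integral over $(0,\theta)$.

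{\bf(b):} We have $H_t=\frac13\bigl((1-\theta-2t)_+^3-(1-2\theta-t)_+^3\bigr)$ for all $t\ge0$, and $\int(x-t)_+^3\,d\sigma_p(t)=6x^{p+2}/((p+1)(p+2))$.
\end{proof}

The next lemma reduces a general profile to these two cases. It removes area from the highest levels and adds it at the lowest ones.

\begin{lemma}\label{lem:move}
Let $(\theta,L)$ be a profile such that $L$ is continuous and $2\theta<L<1$ on $[0,\theta]$. There is a profile $(\tilde\theta,\tilde L)$ of the same area such that $F_p(\theta,L)\le F_p(\tilde\theta,\tilde L)$, and either $\tilde L\ge3\tilde\theta$ or $\tilde L\equiv1$.
\end{lemma}

\begin{proof}
For $0\le a\le b\le\theta$ let $L_a$ equal $1$ on $(0,a)$ and $L$ on $[a,b)$. The area of $(b,L_a)$ has positive partial derivatives
\[
d=1-L(a)\qquad\text{and}\qquad l=L(b)-2b
\]
with respect to $a$ and $b$. Start at $(a,b)=(0,\theta)$ and increase $a$ along the curve of constant area, on which $db/da=-d/l$. Stop as soon as $l\ge b$ or $a=b$. The final profile has the required form.

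Fix $t$ and let $G(a,b)=H_t(b,L_a)$. This function is continuous, and it is continuously differentiable off the lines $a=t$ and $b=t$. It remains to show that
\begin{equation}\label{eq:rates}
\partial_aG/d\ge\partial_bG/l\qquad\text{whenever } l<b .
\end{equation}
For $b<t$ both sides vanish. For $b>t$ put $z(s)=L_a(s)-L(b)-t\ge-t$. Then
\[
\partial_bG=(l-t)_+^2-2\int_t^b\bigl[(z(s)+l+b-s)_+-z(s)_+\bigr]ds .
\]
The bracket is nondecreasing in $z(s)$, so it is at least $(l-t)_+$. Since $l<b$, we get $\partial_bG\le0$. If $a<t$, then $\partial_aG=0$ and \eqref{eq:rates} holds.

If $a>t$, put $x=L(a)-a-t-b\ge l-t$. Then
\begin{align*}
\partial_aG={}&(x+d)_+^2-x_+^2-2(a-t)(d-t)_+\\
&+2\int_a^b\bigl((1-L(s)-t)_+-(L(a)-L(s)-t)_+\bigr)ds\\
\ge{}& d\,(l-t)_+-2(a-t)(d-t)_+ .
\end{align*}
For $d\le t$ this is nonnegative, and \eqref{eq:rates} holds again. For $d>t$ we have $z(s)\ge d-t>0$ on $(t,a)$, so the bracket is at least $l$ there. Hence
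\[
\partial_bG/l\le(l-t)_+-2(a-t)\le\partial_aG/d .\qedhere
\]
\end{proof}

\section{Relations between Spearman's rho and $L_p$ asymmetry}

Define two increasing functions on $[0,\hf]$ by
\[
a(y)=y^2-y^3,\qquad b(y)=\int_0^y(1-2r)^2dr=y-2y^2+\tfrac43y^3 .
\]

\begin{lemma}\label{lem:rho}
For every copula there is a $y\in[0,\hf]$ such that
\[
\av{\min\{A,B\}}\ge a(y)\qquad\text{and}\qquad\av{\max\{A,B\}}\le b(y).
\]
For $S_{y,1}$ both are equalities.
\end{lemma}

\begin{proof}
Since $\ell(r)\le1-2r$, we can choose $y$ with $\int_0^\theta\ell^2=b(y)$. The windows contained in $\{h>r\}$ form a set of area at most $\hf\ell(r)^2$. So $\av{h_*}\le b(y)$.

If $g<r<\theta$, every interval $[u,u+g]$ that meets $\{h>r\}$ lies in $\II$. The set of such $u$ has measure at least $\ell(r)+g$. By \eqref{eq:osc}, integration over $g$ and $r$ gives
\[
\av{(h^*-g)_+}\ge\int_0^\theta(2r\ell+r^2)\,dr\ge\int_0^\theta\ell^2k\,dr,\qquad
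k(r)=\frac{2r}{1-2r}+\frac{r^2}{(1-2r)^2}.
\]
The weight $k$ is increasing, and $\ell^2$ is a density of mass $b(y)$ bounded by $(1-2r)^2$. So the last integral is at least $\int_0^y(1-2r)^2k\,dr=a(y)$. All steps are equalities for $T_{y,1}$. Now apply Lemma \ref{lem:diag}.
\end{proof}

\begin{theorem}\label{th:rho}
Let $\rho\in[-1,1]$. The values of $\mu_1$ on the copulas with $\rho(C)=\rho$ are exactly those with
\[
0\le\mu_1(C)\le\frac{1+\rho}{6}-\frac13\Bigl(\sqrt[3]{4(1+\rho)}-1\Bigr)_+^3 .
\]
\end{theorem}

\begin{proof}
Let $I=\av{A+B}=(1-\rho)/6$. By Lemma \ref{lem:rho},
\begin{equation}\label{eq:two}
\mu_1(C)\le\min\{2b(y)-I,\ I-2a(y)\}
\end{equation}
for some $y\in[0,\hf]$. If $\rho\ge-\frac34$, write $\rho=2(1-y_0)^3-1$ with $y_0\in[0,\hf]$, so that $I=a(y_0)+b(y_0)$. We use the first term in \eqref{eq:two} if $y\le y_0$, and the second one otherwise. In both cases
\[
\mu_1(C)\le b(y_0)-a(y_0)=\tfrac13\bigl((1-y_0)^3-(1-2y_0)^3\bigr).
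\]
This is the stated bound, and $S_{y_0,1}$ attains it.

If $\rho\le-\frac34$, then \eqref{eq:two} gives $\mu_1(C)\le2b(\hf)-I=(1+\rho)/6$. The copula $sS_{1/2,1}+(1-s)W$ has $\rho=s/4-1$ and $\mu_1=s/24$, so it attains this bound. Lemma \ref{lem:fill} gives the smaller values.
\end{proof}

Near $\rho=-1$ we can treat every $p$.

\begin{theorem}\label{th:rhop}
Every copula with $\rho(C)=\rho$ satisfies
\[
0\le\mu_p(C)^p\le\frac{12}{(p+1)(p+2)}\Bigl(\frac{1+\rho}{12}\Bigr)^{(p+2)/3}.
\]
If $\rho\le-\frac{13}{16}$, all values in this range are attained.
\end{theorem}

\begin{proof}
Extend $G=C-W$ by zero to the plane, and let $m^3=\iint G=(1+\rho)/12$. The gradient of $G$ lies in $[0,1]^2\cup[-1,0]^2$ almost everywhere. So $G$ is $1$-Lipschitz for the norm $\|(x,y)\|=\max\{|x|,|y|,|x+y|\}$, whose unit ball $Z$ has area $3$.

Let $n(s)=\lambda\{G>s\}$. For $s<s'<\max G$ the set $\{G>s\}$ contains $\{G>s'\}+(s'-s)Z$. The planar Brunn--Minkowski inequality $\lambda(E+E')^{1/2}\ge\lambda(E)^{1/2}+\lambda(E')^{1/2}$ (see \cite{Ga}) shows that $\sqrt{n(s)}+\sqrt3\,s$ is nonincreasing on $[0,\max G)$. Since $\int n=m^3$, it follows that $\max G\le m$, and that $n(s)-3(m-s)_+^2$ is first nonnegative and then nonpositive. The integral of this difference is zero. Hence
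\[
\mu_p(C)^p\le2\iint G^p\le2\int_0^m ps^{p-1}\,3(m-s)^2ds=\frac{12m^{p+2}}{(p+1)(p+2)} .
\]
If $\rho\le-\frac{13}{16}$, then $m\le\frac14$. The copula $\underline C^{(m,1-m)}_m$ of \cite[Lemma 1]{KKMO} has
\[
G(u,v)=\bigl(m-\|(u-m,\,v-1+m)\|\bigr)_+ .
\]
This function vanishes below the diagonal and has $n(s)=3(m-s)_+^2$. So both inequalities are equalities, and Lemma \ref{lem:fill} applies.
\end{proof}

\section{Relations between Spearman's footrule and $L_p$ asymmetry}

By \eqref{eq:kappa} we have to maximize $F_p$ over the profiles of a given area $J$. We start with trapezoids. If $L=(3+y)\theta$ is constant and $y\ge0$, then $J=(2+y)\theta^2$. Proposition \ref{prop:eval}(a) gives $F_p(\theta,L)=N(y)J^{(p+2)/2}$, where
\[
N(y)=\Bigl(y^2+\frac{6y}{p+1}+\frac{14}{(p+1)(p+2)}\Bigr)(2+y)^{-(p+2)/2}.
\]
The derivative $N'(y)$ has the sign of
\begin{equation}\label{eq:quad}
10+2(p+4)y-(p-2)(p+1)y^2 .
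\end{equation}
For $p\le2$ the function $N$ is increasing, and we put $y_p=\infty$ and $J_p=0$. For $p>2$ it increases up to the point $y_p$ below and then decreases, and we put
\begin{equation}\label{eq:yp}
y_p=\frac{p+4+\sqrt{11p^2-2p-4}}{(p-2)(p+1)},\qquad J_p=\frac{2+y_p}{(3+y_p)^2}<\frac29 .
\end{equation}
The square root lies between $2p$ and $4p$, so
\begin{equation}\label{eq:ypb}
3p+4\le(p-2)(p+1)y_p\le5p+4 .
\end{equation}

For $J\in[0,\frac14]$ let $\vartheta=\vartheta(J)\in[0,\hf]$ solve $\vartheta(1-\vartheta)=J$. Define the continuous function
\[
V_p(J)=\begin{cases}
N(y_p)J^{(p+2)/2}; & \text{if } J<J_p,\\
F_p(\vartheta,1); & \text{if } J\ge J_p .
\end{cases}
\]
This is the value of $F_p$ at a trapezoid of area $J$. In the first case that trapezoid has $\theta=\sqrt{J/(2+y_p)}$ and $L=(3+y_p)\theta<1$.

\begin{lemma}\label{lem:phi}
Every profile of area $J$ satisfies $F_p(\theta,L)\le V_p(J)$.
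\end{lemma}

\begin{proof}
The cases $\theta=0$ and $\theta=\hf$ are trivial. In the other cases $L$ is the almost everywhere limit of functions as in Lemma \ref{lem:move}, and both $F_p$ and the area pass to the limit. So we may assume that $L\ge3\theta$ or $L\equiv1$. If $L\equiv1$ and $\theta>\frac13$, the claim holds by definition. From now on let $L\ge3\theta$, so that $\theta\le\frac13$.

\emph{Step 1: the derivative of $V_p$.} For $x\ge0$ put
\[
w(x)=\frac{px^2-4/(p+1)}{1+x},\qquad \tilde w(x)=w(x)(2+x)^{-p/2}.
\]
For $0<J<\frac29$ let $y(J)=\min\{y_p,\ 1/\vartheta(J)-3\}$. Then $V_p(J)=N(y(J))J^{(p+2)/2}$, and we claim that
\begin{equation}\label{eq:Vprime}
V_p'(J)=J^{p/2}\,\tilde w(y(J)).
\end{equation}
Along the trapezoids with a fixed base $L$, Proposition \ref{prop:eval}(a) gives $dF_p/dJ=\theta^pw(y)=J^{p/2}\tilde w(y)$, where $y=L/\theta-3$. This proves \eqref{eq:Vprime} for $J>J_p$. It also proves it for $J\le J_p$: since $N'(y_p)=0$, the derivative at $y=y_p$ is the same whether $L$ or $y$ is kept fixed. In particular, $w(y_p)>0$ for $p>2$.

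The function $w$ is increasing. Also, $\tilde w$ is nondecreasing on the part of $[0,y_p]$ where $w\ge0$. Indeed, where $w>0$ its logarithmic derivative is at least
\[
\frac2x-\frac1{1+x}-\frac{p}{2(2+x)},
\]
which is nonnegative if $(p-2)x^2+(p-8)x\le8$. This is clear for $p\le2$. For $p>2$ and $x\le y_p$, \eqref{eq:quad} and \eqref{eq:ypb} give
\begin{align*}
(p+1)\bigl((p-2)x^2+(p-8)x\bigr)&\le10+(p^2-5p)x\\
&\le10+(p-2)(p+1)y_p\le8(p+1).
\end{align*}

\emph{Step 2: the high levels.} Let $x(r)=L(r)/r-3\ge0$, which is a decreasing function, and let $j(r)=\int_0^r(L(s)-2s)\,ds$. The integrand in \eqref{eq:local} equals $r^pw(x(r))\,j'(r)$. Since $L$ is nonincreasing and at most $1$,
\begin{equation}\label{eq:j}
r^2(2+x(r))\le j(r)\le r(1-r),\qquad\text{and so}\quad \vartheta(j(r))\le r .
\end{equation}
We show that
\begin{equation}\label{eq:high}
r^pw(x(r))\le V_p'(j(r))\qquad\text{if } x(r)\le y_p .
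\end{equation}
Write $x=x(r)$, $j=j(r)$ and $y=y(j)$. By \eqref{eq:j} we have $x\le1/r-3\le1/\vartheta(j)-3$, so $x\le y$. If $w(x)\ge0$, then
\[
r^pw(x)\le j^{p/2}\tilde w(x)\le j^{p/2}\tilde w(y)=V_p'(j).
\]
If $w(x)<0\le w(y)$, there is nothing to prove. If $w(y)<0$, then $y<y_p$, and $V_p'(j)=\vartheta(j)^pw(y)\ge r^pw(x)$. This proves \eqref{eq:high}. For $p\le2$ the lemma follows by integration.

\emph{Step 3: the low levels for $p>2$.} Let $m=\sup\{r<\theta:x(r)\ge y_p\}>0$ and $L_0=(3+y_p)m$. On $(0,m)$ we have $L=L_0+e$, where $e\ge0$ is nonincreasing. Let $\bar e$ be the mean of $e$ on $(0,m)$.

By \eqref{eq:ypb} we have $y_p\ge3/(p-1)$, so $r^{p-1}(L_0-3r)$ increases on $(0,m)$. Chebyshev's integral inequality gives
\[
\int_0^mr^{p-1}(L_0-3r)\,e(r)\,dr\le\bar e\int_0^mr^{p-1}(L_0-3r)\,dr .
\]
Let $r_z\le m$ be the length of the initial interval on which $e>z$. Minkowski's integral inequality gives
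\[
\Bigl(\int_0^mpr^{p-1}e(r)^2dr\Bigr)^{1/2}\le\int_0^\infty r_z^{p/2}dz
\le m^{p/2-1}\int_0^\infty r_z\,dz=m^{p/2}\bar e .
\]
Expanding the square in \eqref{eq:local}, we see that the part of the integral over $(0,m)$ is at most $F_p(m,L_0+\bar e)$. This trapezoid has area $j(m)$, so
\[
F_p(m,L_0+\bar e)\le N(y_p)\,j(m)^{(p+2)/2}=V_p(j(m)).
\]
The last equality holds because $1/\vartheta(j(m))-3\ge1/m-3\ge y_p$. By \eqref{eq:high}, the part over $(m,\theta)$ is at most $V_p(J)-V_p(j(m))$. Adding the two parts completes the proof.
\end{proof}

\begin{theorem}\label{th:phi}
Let $1\le p<\infty$, $\phi\in[-\hf,1]$ and $\vartheta=\hf-\hf\sqrt{(1+2\phi)/3}$. Put $\phi_p=1$ for $p\le2$, and $\phi_p=1-6J_p$ for $p>2$, with $y_p$ and $J_p$ from \eqref{eq:yp}. The values of $\mu_p(C)^p$ on the copulas with $\phi(C)=\phi$ fill the closed interval from $0$ to
\[
\begin{cases}
\dfrac{2}{(p+1)(p+2)}\Bigl(8\Bigl(\dfrac{1-\vartheta}2\Bigr)^{p+2}-(1-2\vartheta)^{p+2}\Bigr); & \text{if } \phi\le-\frac13,\\[4mm]
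\vartheta^p\Bigl((1-3\vartheta)^2+\dfrac{6\vartheta(1-3\vartheta)}{p+1}+\dfrac{14\vartheta^2}{(p+1)(p+2)}\Bigr); & \text{if } -\frac13\le\phi\le\phi_p,\\[4mm]
N(y_p)\Bigl(\dfrac{1-\phi}{6}\Bigr)^{(p+2)/2}; & \text{if } \phi>\phi_p .
\end{cases}
\]
The maximum is attained by $S_{\vartheta,1}$ in the first two cases. In the third case it is attained by $S_{\theta,(3+y_p)\theta}$, where $6(2+y_p)\theta^2=1-\phi$.
\end{theorem}

\begin{proof}
The gap of $C$ has area $J=(1-\phi)/6$. By Proposition \ref{prop:eval}, the displayed expression is $V_p(J)$. Lemma \ref{lem:diag}(a), Proposition \ref{prop:count} and Lemma \ref{lem:phi} show that it bounds $\mu_p(C)^p$. It is attained because $\mu_p(S_{\theta,L})^p=F_p(\theta,L)$. Lemma \ref{lem:fill} gives the smaller values.
\end{proof}

\begin{corollary}
With $\vartheta$ as above, the sharp bounds for $p=1$ and $p=2$ are $\mu_1(C)\le\vartheta-3\vartheta^2+\frac73\vartheta^3$ and
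\[
\mu_2(C)^2\le\begin{cases}
\frac1{12}(1-\vartheta)^4-\frac16(1-2\vartheta)^4; & \text{if } \phi\le-\frac13,\\[1mm]
\vartheta^2-4\vartheta^3+\frac{25}6\vartheta^4; & \text{if } \phi\ge-\frac13 .
\end{cases}
\]
\end{corollary}

\section{Relations between Blomqvist's beta and $L_p$ asymmetry}

Fix $\beta\in[-1,1]$ and put $\eta=(1-\beta)/4$. All functions $h\in\cG$ in this section satisfy $h(\hf)=\eta$. We number the left and right halves of $\II$ by $i=1,2$. Let $\theta_i$ be the maximum of $h$ on the $i$-th half, let $O_i(r)$ be the part of $\{h>r\}$ in that half, and let $\ell_i(r)=\lambda(O_i(r))$. For $\eta<r<\theta_i$ the Lipschitz condition gives
\[
\ell_i(r)\le\bar\ell(r):=\hf+\eta-2r .
\]
Put
\[
c=\frac{2}{\sqrt{p(p+1)}},\qquad \bar\theta=\frac{\hf+\eta}{3+c}.
\]
We call $h$ \emph{reduced} if, for $i=1,2$ and $\eta<r<\theta_i$, the set $O_i(r)$ has a component longer than $r$ and $\ell_i(r)\ge(1+c)r$. A reduced function has $\theta_i\le\max\{\eta,\bar\theta\}$.

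We will deform $h$ along one-parameter families. On each window, $D=D_h$ will be a Lipschitz and piecewise linear function of the parameter. By Fubini's theorem, $\av{D^p}$ is absolutely continuous with derivative $\av{pD^{p-1}\dot D}$, and the finitely many break points of each window can be ignored.

\begin{lemma}\label{lem:reduce}
For every $h$ there is a reduced $\tilde h$ with $\av{D_h^p}\le\av{D_{\tilde h}^p}$. If $\beta\ge0$, we can also require that $\tilde h\ge T_{\eta,1}$.
\end{lemma}

\begin{proof}
For $r_1,r_2\ge\eta$ replace $h$ by $\min\{h,r_i\}$ on the $i$-th half, and let $\Phi(r_1,r_2)$ be the resulting value of $\av{D^p}$. We vary $r=r_1>\eta$. For the truncated function, $h_*$ has slope $1$ on the windows contained in $O_1(r)$, and $h^*$ has slope $1$ on the windows that meet $O_1(r)$. The slopes are zero otherwise. So $\dot D>0$ only on windows contained in $O_1(r)$ with $g>r$, where $\dot D=1$ and $D=r$. In particular, $\partial_1\Phi\le0$ if no component of $O_1(r)$ is longer than $r$.

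Suppose that there is such a component. Consider a window containing one of its endpoints, with length $a$ inside the component and length $b$ outside, where $a+b<r$. On this window $\dot D=-1$. The truncated function is constant on the inside part, so \eqref{eq:osc} applied to the outside part gives
\begin{equation}\label{eq:Da}
D=a+b-(h^*-h_*)\ge a .
\end{equation}
Each of the two endpoints thus lowers the derivative by at least $2\int_0^rpa^{p-1}(r-a)\,da=2r^{p+1}/(p+1)$. Hence
\begin{equation}\label{eq:cut}
\partial_1\Phi\le pr^{p-1}(\ell_1(r)-r)^2-\frac{4r^{p+1}}{p+1},
\end{equation}
which is negative if $\ell_1(r)<(1+c)r$. The two conditions in the definition of a reduced function pass from a level to all lower levels. We have shown that $\partial_1\Phi\le0$ where one of them fails, and the same holds on the right half. Truncating each half at the level where they cease to hold proves the first claim.

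Now let $h$ be reduced and $\eta\le\frac14$. Then $\theta_i\le\frac13(\hf+\eta)\le\frac14$. Consider $k=\max\{h,T_{s,1}\}$ for $0<s<\eta$. These functions are reduced, and
\begin{equation}\label{eq:kstar}
k^*\le\theta_1+\theta_2-\eta\le\tfrac13(1-\eta)\le1-3s .
\end{equation}
It suffices to show that $\av{D_k^p}$ is nondecreasing in $s$.

The minimum $k_*$ is nondecreasing in $s$. It has slope $1$ on windows that lie in $(s,1-s)$ and meet $\{h<s\}$. The quantity $k^*$ has slope $0$, except on windows that lie in $\{h<s\}$ and meet $(s,1-s)$, where $k^*=s$. So $\dot D<0$ is possible only on windows in $\{h<s\}$ of the form
\[
[s-a,\,s+b]\quad\text{or}\quad[1-s-b,\,1-s+a],\qquad a,b>0,\quad a+b<s .
\]
On these windows $\dot D=-1$ and $D=b$. We match each of them with a window on which $\dot D=1$ and $D\ge b$.

Let $x<\hf$ be the first point with $h(x)=s$. For a window of the first form we have $s+b<x$, and we match it with $[x-b,x+a]$. This window lies in $(s,1-s)$ and meets $\{h<s\}$ without being contained in it, so $\dot D=1$. Here $k_*=s$. Since $k$ is constant on $[x-b,x]$, \eqref{eq:osc} gives $k^*-k_*\le a$. So $D\ge b$.

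We match a window of the second form with $[s+a,1-s-b]$. This window lies in $(s,1-s)$, meets $\{h<s\}$, and is longer than $1-3s$. By \eqref{eq:kstar} it has $D=s>b$ and $\dot D=1$.

Both matchings are injective and preserve area. Their images are disjoint, since the lengths are below $s$ in the first and above $1-3s\ge s$ in the second. Hence $\av{pD^{p-1}\dot D}\ge0$.
\end{proof}

Two families of functions turn out to be extremal. For $\beta\le0$ and $0\le R\le\eta$ let
\[
h_R(u)=\max\{T_{R,1}(u),\ \eta-|u-\hf|\},
\]
a trapezoid with a central peak, and put
\begin{align*}
K_p(R)=\int_{[0,\eta)}\Bigl[&\int_t^\eta\bigl(\eta-s-t+(1-2\eta)\mathbf 1_{\{s<R\}}\bigr)_+^2ds\\
&+4(R-t)_+(\eta-R)(\hf-\eta-t)_+\Bigr]d\sigma_p(t).
\end{align*}
For $\beta\ge0$ and $0\le e_1,e_2\le\beta/6$ let
\[
h_{e_1,e_2}(u)=\min\{u,\ 1-u,\ \eta+|u-\hf|,\ \eta+e_i\}\quad\text{on the $i$-th half},
\]
a function with two humps, and put
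\begin{gather*}
\Gamma_p(e)=\int_\eta^{\eta+e}\Bigl(pr^{p-1}(\hf+\eta-3r)^2-\frac{4r^{p+1}+2(p-1)\eta^{p+1}}{p+1}\Bigr)dr,\\
E_p(e_1,e_2)=F_p(\eta,1)+\Gamma_p(e_1)+\Gamma_p(e_2)-2\eta^pe_1e_2 .
\end{gather*}

\begin{lemma}\label{lem:beta}
{\rm(a)} If $\beta\le0$, then $\av{D_h^p}\le\max K_p$ for every $h$, and $\av{D_h^p}=K_p(R)$ for $h=h_R$.

{\rm(b)} If $\beta\ge0$, then $\av{D_h^p}\le\max E_p$ for every $h$, and $\av{D_h^p}=E_p(e_1,e_2)$ for $h=h_{e_1,e_2}$.
\end{lemma}

\begin{proof}
For the upper bounds we may assume that $h$ has the properties of $\tilde h$ in Lemma \ref{lem:reduce}.

{\bf(a):} Here $\bar\theta<\eta$, so $\max h=h(\hf)=\eta$. The functions $L_i(s)=\ell_i(s)+s$ are nonincreasing on $(0,\eta)$, with values in $[\eta,\hf]$. We repeat the proof of Proposition \ref{prop:count}. For $s'<\eta$ a window satisfying \eqref{eq:band} lies in one half, so $n\le\sum_i(\ell_i(s)-\ell_i(s')-g)_+$. Thus $\av{(D_h-t)_+}$ is at most
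\[
\int_t^\eta\bigl(L_1(s)+L_2(s)-s-t-\eta\bigr)_+^2ds
+2\sum_{i=1}^2\iint_{t<s<s'<\eta}\bigl(L_i(s)-L_i(s')-t\bigr)_+ds\,ds' .
\]
Let $\Psi(L_1,L_2)$ be the $\sigma_p$-integral of this expression over $[0,\eta)$. By convexity of $x_+^2$,
\[
\Psi(L_1,L_2)\le\hf\Psi(L_1,L_1)+\hf\Psi(L_2,L_2).
\]
Almost everywhere, each $L_i$ is a mixture of the step functions $L^R=\eta+(\hf-\eta)\mathbf 1_{(0,R)}$, $0\le R\le\eta$. The integrands are convex and $\Psi(L^R,L^R)=K_p(R)$, so Jensen's inequality gives the bound. The function $h_R$ is unimodal with $L_1=L_2=L^R$, and for it the bounds on $n$ are equalities almost everywhere.

{\bf(b):} Let $e_i=\theta_i-\eta$, so that $0\le e_i\le\beta/6$. We use $\Phi$ from the proof of Lemma \ref{lem:reduce}. Since $h\ge T_{\eta,1}$, we have $\Phi(\eta,\eta)=F_p(\eta,1)$.

First we raise one hump only, taking $r_2=\eta$ and $\eta<r<\theta_1$. The windows used in \eqref{eq:Da} at the right endpoint of the long component lie in $[\eta,1-\eta]$. They have $h^*=r$ and $h_*\ge\max\{r-b,\eta\}$. So on them \eqref{eq:Da} improves to $D\ge a+(b-r+\eta)_+$. Since
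\[
2\iint_{a,b>0,\ a+b<r}p\bigl(a+(b-r+\eta)_+\bigr)^{p-1}da\,db=\frac{2r^{p+1}+2(p-1)\eta^{p+1}}{p+1},
\]
we obtain, in place of \eqref{eq:cut},
\begin{equation}\label{eq:one}
\partial_1\Phi(r,\eta)\le pr^{p-1}(\ell_1(r)-r)^2-\frac{4r^{p+1}+2(p-1)\eta^{p+1}}{p+1}.
\end{equation}
Let $z_i(r)=\operatorname{dist}(\hf,O_i(r))+\eta-r\ge0$ and $Z_i=\int_\eta^{\theta_i}z_i$. Then $\ell_i\le\bar\ell-z_i$. For $\eta<r<\theta_i$ we also have $\ell_i-r\ge cr$ and $r\le\bar\theta$. As $c\le3$, this gives
\[
(\bar\ell-r)^2-(\ell_i-r)^2\ge z_i\bigl((3+c)\bar\theta-(3-c)r\bigr)\ge2c\bar\theta z_i .
\]
Since $pc\ge1$, integration of \eqref{eq:one} yields
\begin{equation}\label{eq:hump}
\Phi(\theta_1,\eta)-\Phi(\eta,\eta)\le\Gamma_p(e_1)-2\eta^{p-1}\bar\theta Z_1 .
\end{equation}
The same estimate holds for the right hump.

Next we compute the interaction of the humps,
\[
\Delta=\Phi(\theta_1,\theta_2)-\Phi(\theta_1,\eta)-\Phi(\eta,\theta_2)+\Phi(\eta,\eta).
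\]
Only the windows $[\hf-a_1,\hf+a_2]$ with $a_1,a_2>0$ contribute, and on them $h_*$ does not depend on the truncation levels $r_i\in[\eta,\theta_i]$. Let $\xi_i(a_i)$ be the maximum of the truncated function on the part of the window in the $i$-th half. Put $\zeta_i=a_i+\eta-\xi_i\ge0$, so that $h^*-g=\eta-\zeta_1-\zeta_2$. If this is positive, then $a_i<\xi_i\le\frac14$, and hence $h_*=\eta$. Therefore
\[
D^p=h_*^p-\chi(\zeta_1+\zeta_2),\qquad\text{where }\chi(z)=(\eta^p-z^p)_+ .
\]
The functions $\xi_i$ and $\zeta_i$ are nondecreasing and Lipschitz, with $da_i=d\zeta_i+d\xi_i$. So every continuous $f$ that vanishes on $[\eta,\infty)$ satisfies
\[
\int_0^{1/2}f(\zeta_i)\,da_i=\int_0^\eta f(z)\,dz+\int_\eta^{r_i}f(z_i(r))\,dr .
\]
We apply this in both variables and use $\chi(z)\ge\eta^p-\eta^{p-1}z$ to get
\begin{equation}\label{eq:inter}
\begin{split}
\Delta&=-2\int_\eta^{\theta_1}\!\!\int_\eta^{\theta_2}\chi\bigl(z_1(r)+z_2(r')\bigr)\,dr'\,dr\\
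&\le-2\eta^pe_1e_2+2\eta^{p-1}(e_2Z_1+e_1Z_2).
\end{split}
\end{equation}
Since $e_i\le\bar\theta$, adding \eqref{eq:inter} and the two estimates \eqref{eq:hump} gives $\Phi(\theta_1,\theta_2)\le E_p(e_1,e_2)$.

Finally, let $h=h_{e_1,e_2}$ with any $e_i\in[0,\beta/6]$. For $\eta<r<\theta_i$ the set $O_i(r)$ is an interval of length $\bar\ell(r)>r$, and $z_i(r)=0$. The windows counted in \eqref{eq:one} are the only ones with $\dot D\ne0$, and the lower bounds on $D$ are exact. So \eqref{eq:one}, \eqref{eq:hump} and \eqref{eq:inter} are equalities.
\end{proof}

\begin{theorem}\label{th:beta}
Let $1\le p<\infty$ and $\beta\in[-1,1]$. The values of $\mu_p(C)^p$ on the copulas with $\beta(C)=\beta$ fill the closed interval from $0$ to
\[
\begin{cases}
\displaystyle\max_{0\le R\le(1-\beta)/4}K_p(R); & \text{if } \beta\le0,\\[3mm]
\displaystyle\max_{0\le e_1,e_2\le\beta/6}E_p(e_1,e_2); & \text{if } \beta\ge0 .
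\end{cases}
\]
The maximum is attained by a shuffle of $M$ with gap $h_R$, respectively $h_{e_1,e_2}$.
\end{theorem}

\begin{proof}
Both families satisfy the assumptions of Lemma \ref{lem:diag}(b). Combine Lemmas \ref{lem:diag}, \ref{lem:beta} and \ref{lem:fill}.
\end{proof}

\begin{corollary}
If $\beta(C)=\beta$, then
\[
\mu_1(C)\le\frac{19+3\beta-15\beta^2-7\beta^3}{192}+
\begin{cases}
\frac1{24}\beta^2(1+\beta); & \text{if } \beta\le0,\\[1mm]
0; & \text{if } 0\le\beta\le\sqrt2-1,\\[1mm]
\frac32(1+\beta)\varepsilon^2-\frac{28}3\varepsilon^3; & \text{if } \beta\ge\sqrt2-1,
\end{cases}
\]
where $\varepsilon=\frac1{28}\bigl(3(1+\beta)-\sqrt{28-5(1+\beta)^2}\,\bigr)$. The bound is sharp for every $\beta$.
\end{corollary}

\begin{proof}
The first summand is $F_1(\eta,1)=\frac13((1-\eta)^3-(1-2\eta)^3)$. For $\beta\le0$ it equals $K_1(\eta)$, and $K_1'(R)=(1-2\eta)(1+2\eta-6R)$. So the maximum is at $R=(1+2\eta)/6$. It exceeds $K_1(\eta)$ by
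\[
\tfrac1{12}(1-2\eta)(4\eta-1)^2=\tfrac1{24}\beta^2(1+\beta).
\]
For $\beta\ge0$ we have $\Gamma_1'(e)=(\beta/2-3e)^2-2(\eta+e)^2$, so $\Gamma_1''\le-4\eta$ on $[0,\beta/6]$. Thus $E_1$ is concave and symmetric, and it has a maximum with $e_1=e_2=e$. Now
\[
\frac{d}{de}E_1(e,e)=14e^2-3(1+\beta)e+\tfrac14\bigl((1+\beta)^2-2\bigr),
\]
which is negative at $e=\beta/6$. The maximum is therefore at $e=0$ if $\beta\le\sqrt2-1$, and at the smaller root $\varepsilon$ otherwise. Substitution gives the formula.
\end{proof}

\section{Conclusion}

Theorem \ref{th:phi} also has a consequence for the two remaining measures.

\begin{corollary}
Let $2<p<\infty$ and $\kappa\in\{\tau,\gamma\}$. Every copula satisfies
\[
0\le\mu_p(C)^p\le N(y_p)\Bigl(\frac{1-\kappa(C)}4\Bigr)^{(p+2)/2}.
\]
For Gini's gamma, all values in this range are attained when $\gamma\ge1-J_p$.
\end{corollary}

\begin{proof}
Let $J=\int_0^1h$. Monotonicity of $\cQ$ and $\cQ(M,W)=0$ give $\kappa(C)\le\cQ(C,M)=1-4J$. The inequality $V_p(J)\le N(y_p)J^{(p+2)/2}$ is clear for $J\le\frac29$. It extends to larger $J$, where $V_p$ decreases by Proposition \ref{prop:eval}(b). This proves the bound.

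If $J\le J_p/4$, the extremal shuffle of Theorem \ref{th:phi} has $L\le\hf$. It then agrees with $M$ on the line $u+v=1$, so its Gini's gamma is $1-4J$. Lemma \ref{lem:fill} gives the smaller values.
\end{proof}

Since $\mu_p(C)$ increases to $\mu_\infty(C)$ as $p\to\infty$, the sharp bounds on $\mu_p$ in Theorems \ref{th:phi} and \ref{th:beta} increase to the sharp bounds on $\mu_\infty$ from \cite{KKMO}. For the footrule this is visible in the formulas. We have $y_p\to0$ and $\phi_p\to-\frac13$, and the $p$-th roots of the first and third expressions in Theorem \ref{th:phi} tend to $(3+\sqrt{3+6\phi})/12$ and $\sqrt{(1-\phi)/12}$. In the same way, Theorem \ref{th:rhop} gives the inequality $\rho\ge12\mu_\infty^3-1$ of \cite{KKMO}.

For the footrule, the exponent $p=2$ separates two kinds of behaviour near $M$. For $p\le2$ it is optimal to spread the gap over the whole diagonal. For $p>2$ and $\phi_p<\phi<1$ the shuffles $S_{\vartheta,1}$ are no longer optimal, and the maximum is attained by a gap supported on a shorter interval.

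We have not determined the complete regions for Spearman's rho with $1<p<\infty$, nor for Kendall's tau and Gini's gamma with any finite $p$. These three measures are not functions of the diagonal section, so the copula that is best for a given gap need not be best for a given value of the measure.

\begin{thebibliography}{00}

\bibitem{DKSU} F. Durante, E. P. Klement, C. Sempi, M. \'Ubeda-Flores. {\it Measures of non-exchangeability for bivariate random vectors}. Statist. Papers {\bf 51} (2010), 687--699.

\bibitem{DuSe} F. Durante, C. Sempi. {\sl Principles of Copula Theory}. CRC/Chapman \& Hall, Boca Raton (2015).

\bibitem{FrNe} G. A. Fredricks, R. B. Nelsen. {\it The Bertino family of copulas}. In: Distributions with Given Marginals and Statistical Modelling, Kluwer, Dordrecht (2002), 81--91.

\bibitem{Ga} R. J. Gardner. {\it The Brunn--Minkowski inequality}. Bull. Amer. Math. Soc. {\bf 39} (2002), 355--405.

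\bibitem{GNQ} C. Genest, J. Ne\v{s}lehov\'a, J.-F. Quessy. {\it Tests of symmetry for bivariate copulas}. Ann. Inst. Statist. Math. {\bf 64} (2012), 811--834.

\bibitem{KlMe} E. P. Klement, R. Mesiar. {\it How non-symmetric can a copula be?} Comment. Math. Univ. Carolin. {\bf 47} (2006), 141--148.

\bibitem{KKMO} D. Kokol Bukov\v{s}ek, T. Ko\v{s}ir, B. Moj\v{s}kerc, M. Omladi\v{c}. {\it Relation between non-exchangeability and measures of concordance of copulas}. arXiv:1909.06648 (2019).

\bibitem{KKMO2} D. Kokol Bukov\v{s}ek, T. Ko\v{s}ir, B. Moj\v{s}kerc, M. Omladi\v{c}. {\it The relation between non-exchangeability and radial asymmetry of copulas}. arXiv:2610.16631 (2026).

\bibitem{KMS} D. Kokol Bukov\v{s}ek, B. Moj\v{s}kerc, N. Stopar. {\it Exact upper bound for copulas with a given diagonal section}. arXiv:2308.02220 (2023).

\bibitem{Nels} R. B. Nelsen. {\sl An Introduction to Copulas}. 2nd edition, Springer, New York (2006).

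\bibitem{N} R. B. Nelsen. {\it Extremes of nonexchangeability}. Statist. Papers {\bf 48} (2007), 329--336.

\bibitem{NQRU} R. B. Nelsen, J. J. Quesada-Molina, J. A. Rodr\'{\i}guez-Lallena, M. \'Ubeda-Flores. {\it On the construction of copulas and quasi-copulas with given diagonal sections}. Insurance Math. Econom. {\bf 42} (2008), 473--483.

\bibitem{Pap} P. L. Papini. {\it Bivariate copulas, norms and non-exchangeability}. Depend. Model. {\bf 3} (2015), doi:10.1515/demo-2015-0014.

\bibitem{Ro} M. Rockel. {\it Rank weighting and asymmetry in Blest's rank correlation: two exact regions}. arXiv:2609.27634 (2026).

\end{thebibliography}
\end{document}
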